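# Finite-Time Analysis of Single-Timescale Physarum Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Physarum dynamics is a basic example of a natural algorithm: edges that carry current thicken, the others wither, and a shortest path remains. Its convergence proofs assume that Kirchhoff's equations are solved exactly at every instant. Random-walking tokens can estimate the potentials locally, but their analysis has been limited to frozen conductivities. We study the coupled process, in which tokens move and edges adapt at the same time. We prove that it finds shortest paths on every graph once the adaptation rate is below an explicit threshold. On an unweighted graph with $n$ vertices and source–sink distance $L$, all but an $\epsilon$-fraction of the tokens reach the sink using only shortest-path edges, with running time $\mathcal O(L^4\epsilon^{-1}\log n)$ and $\mathcal O(nL^2\epsilon^{-1})$ tokens per unit time. The mean-field dynamics converges from every initial state with positive conductivities. The threshold is of order $L^{-2}$, and we show that this order is sharp. The analysis treats the tokens as a critic and the conductivities as an actor, and needs no mixing assumption.

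## 1 Introduction

The slime mold *Physarum polycephalum* can find the shortest route through a maze [1]. In the model of Tero, Kobayashi and Nakagaki [2], a unit current is driven through a network, and the conductivity of each edge relaxes toward the current it carries. Bonifaci, Mehlhorn and Varma [3] proved that this model selects shortest paths on every graph. They also asked whether it can be the basis of an efficient distributed algorithm [3, Section 3].

The edge update is local, but the current solves a global linear system. The theory in [3–7] takes this solution as given at all times. In algorithmic terms, it analyzes a double loop with an exact inner solver.

A second line of work models the flow itself. Ma et al. [8] replaced the steady current by moving particles and observed shortest-path selection in simulations; see also the account in [9]. Becchetti, Bonifaci and Natale [10] proved that counting random-walking tokens estimates the potentials when the conductivities are fixed. They suggested coupling this estimator with the Physarum dynamics. To our knowledge, it has remained open whether the coupled process finds shortest paths.

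**Table 1: Comparison with related work**

| Reference | Potentials | Conductivities | Guarantee |
|---|---|---|---|
| [3, 7] | Exact | Adaptive | Convergence |
| [8] | Particles | Adaptive | Simulations |
| [10] | Tokens | Frozen | Finite time, depending on expansion |
| **This paper** | Tokens | Adaptive | Finite time, with a threshold of sharp order |

We resolve this question for the continuous-time token process. Our starting point is the analysis of single-timescale actor-critic by Chen and Zhao [11], which builds on [12]. They do not show first that the critic is accurate. They bound the coupling terms by products of the actor and critic errors, and close the resulting system with a small constant stepsize ratio. Here the token counts form the critic, and the conductivities, which determine how tokens move, form the actor.

Their theorem cannot be applied directly. It assumes uniform exploration and uniform ergodicity, whereas the Physarum dynamics drives most conductivities to zero. A single token at a nearly disconnected vertex can also produce an arbitrarily large potential estimate.

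### 1.1 Main Contributions

- We give a finite-time bound for the coupled process with finitely many tokens (Theorem 3.2). The process uses no inner loop, projection or lower bound on conductivities. On unweighted graphs, the running time depends only logarithmically on the size of the graph. This answers the question of [3] in the asynchronous token model.
- We prove global convergence of the mean-field dynamics to a single optimal flow, including when shortest paths are tied (Theorem 3.4).
- We show that a restriction on the adaptation rate is necessary. On a cycle, convergence fails for almost every initial state once the rate exceeds a constant multiple of $L^{-2}$ (Theorem 3.5). The exact-solver model cannot show this effect, since there the rate only rescales time.

### 1.2 Related Work

**Physarum dynamics.** Miyaji and Ohnishi [4] began the rigorous analysis, and [3] treated all graphs. Discretizations and linear programs are studied in [5, 6], and edge-dependent adaptation rates in [7]. We borrow from [3, 4] the sum of log-conductivities along a shortest path.

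**Reinforced walks.** In the ant process of [13], walkers travel one at a time and weights are frozen during each walk. In [14], flows and pheromones evolve together under a different rule, and convergence is proved for two parallel paths. Our tokens follow the rule of [10], not that of [8].

**Single-timescale analysis.** The small-gain argument comes from [11, 12]. Adding a primal and a dual distance is classical for saddle-point flows [15], and our truncation of large errors resembles Huber's loss. The new ingredient is a nonlinear measure of the critic error that closes the small-gain loop on each edge separately.

**Notation.** We write $[r]=\min\{|r|,1\}$, $r_+=\max\{r,0\}$ and $\log_+r=(\log r)_+$. The letters $C$ and $\gamma$ denote positive absolute constants.

## 2 Preliminaries

### 2.1 The Physarum dynamics

Consider a connected simple graph with $n$ vertices, edge set $\mathcal E$ and lengths $\ell_e>0$. Fix a source $s$ and a sink $o\ne s$, and let $L=\operatorname{dist}(s,o)$. A vertex or edge is *geodesic* if it lies on a shortest $s$–$o$ path. An *optimal flow* is a convex combination of the indicator vectors of such paths.

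Given conductivities $x_e>0$ and potentials $p_v$, the slope and current on $e=\{u,v\}$ are

$$g_{uv}=\frac{p_u-p_v}{\ell_e},\qquad q_{uv}=x_eg_{uv}.$$

We denote their magnitudes by $|g_e|$ and $|q_e|$. The classical dynamics is $\dot x_e=|q_e|-x_e$, with $p$ chosen at each instant so that $q$ is a unit $s$–$o$ flow.

### 2.2 The single-timescale token algorithm

Fix storage weights $a_e>0$, and define the capacity of a vertex by $d_v=\sum_{e\ni v}a_ex_e$.

> **Algorithm 1: Single-timescale Physarum dynamics**
>
> **Input:** release rate $K$, adaptation rate $c$, conductivities $x(0)>0$.
>
> The following run concurrently.
>
> 1. Tokens are released at $s$ at the times of a Poisson process of rate $K$.
> 2. Each token at $v$ crosses an incident edge $e$ at rate $x_e/(\ell_ed_v)$. Tokens are removed on reaching $o$.
> 3. A vertex holding $Z_v$ tokens sets $N_v=Z_v/K$ and $p_v=N_v/d_v$.
> 4. Each edge evolves by $\dot x_e=(c\ell_e/a_e)(|q_e|-x_e)$.

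For an unweighted graph we take $a_e=\ell_e=1$. This gives the token process of [10], with rate-one clocks, coupled to the classical edge rule at speed $c$. For general lengths there are two natural choices. Taking $a_e=1/\ell_e$ keeps the rate-one walk and estimator of [10]. Taking $a_e=\ell_e$ gives all edges the same adaptation rate.

Replacing the token counts by their drift gives the *mean-field dynamics*, with $N_o=0$:

$$\dot N_v=\mathbf 1_{\{v=s\}}-\sum_{u\sim v}q_{vu}\quad(v\ne o),\qquad \dot x_e=\frac{c\ell_e}{a_e}\,x_e(|g_e|-1).\tag{1}$$

Let $\nu=\max_e 1/(a_e\ell_e)$. Each token jumps at rate at most $\nu$, and $|q_{uv}|\le\nu(N_u+N_v)$. Conductivities decay at most exponentially. Hence both processes exist for all time and keep $x>0$.

## 3 Main Results

### 3.1 Assumptions

**Assumption 3.1 (Adaptation rate).** We have $c=10^{-6}R^{-2}$ for some $R\ge\max\{L,\max_e\ell_e\}$.

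This is simply an upper bound on $c$. It does not involve the initial state, the target accuracy or the mixing time.

Two quantities enter our bounds. Let $\Delta>0$ be the smallest among the edge lengths and the numbers

$$\operatorname{dist}(s,u)+\ell_{uv}+\operatorname{dist}(v,o)-L,$$

taken over both orientations of all non-geodesic edges. For integer lengths, $\Delta\ge1$. Next, let $\varphi$ be the indicator vector of any shortest path, and put

$$H=\frac1R\sum_ea_e\Big(x_e(0)+\varphi_e\log_+\frac1{x_e(0)}\Big).$$

### 3.2 Finite-Time Analysis

A token *succeeds by time $T$* if it has reached the sink by then and has crossed only geodesic edges. If the shortest path is unique, the edges crossed by a successful token are exactly the edges of that path. Let $F_T$ count the tokens released in $[0,T]$ that have not succeeded by time $T$.

**Theorem 3.2 (Random tokens).** Suppose Assumption 3.1 holds and Algorithm 1 starts with no tokens. For $T,K>0$, put

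$$\epsilon_{T,K}=\frac{R^2H}{T}+\frac{n(\nu+1/T)}{K}.$$

Then

$$\frac1T\int_0^T\mathbb E\min\Big\{\frac{(p_s(t)-L)^2}{R^2},1\Big\}\,dt\le C\epsilon_{T,K},
\qquad
\frac{\mathbb EF_T}{KT}\le C\frac{R^2}{\Delta^2}\,\epsilon_{T,K}.$$

On an unweighted graph with $x_e(0)=1/|\mathcal E|$, we have $\Delta=\nu=1$ and $H\le1+\log|\mathcal E|$. Theorem 3.2 and Markov's inequality give the following.

**Corollary 3.3.** In this unweighted setting, let $R\ge L$, $c=10^{-6}R^{-2}$ and $0<\epsilon<1$. If

$$T\ge CR^4\epsilon^{-1}\log n,\qquad K\ge CnR^2\epsilon^{-1},$$

then $\mathbb EF_T\le\epsilon KT$. Moreover, at a uniformly random time in $[0,T]$, the integer nearest to $p_s$ equals $L$ with probability at least $1-\epsilon$.

Without sampling noise, the convergence is exact.

**Theorem 3.4 (Mean field).** Suppose Assumption 3.1 holds, and consider any solution of (1) with $x(0)>0$ and $N(0)\ge0$.

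(a) At every geodesic vertex, $p_v(t)\to\operatorname{dist}(v,o)$. There is an optimal flow $x^\infty$, positive on all geodesic edges, such that $x_e(t)\to x_e^\infty$ for every edge with a geodesic endpoint.

(b) If some spanning tree has total length at most $R$, then $x(t)\to x^\infty$ on all edges.

On unweighted graphs, (a) holds for $c\le10^{-6}L^{-2}$ and (b) holds for $c\le10^{-6}n^{-2}$. Neither exponent can be improved.

**Theorem 3.5 (Sharpness).** There are absolute constants $L_0,\kappa_1$ with the following property. Take the unweighted cycle on $2L$ vertices, with $s$ and $o$ antipodal. If $L\ge L_0$ and $c\ge\kappa_1L^{-2}$, then for Lebesgue-almost every initial state of (1), $x(t)$ does not converge to an optimal flow.

The scale $L^2$ is the time a token needs to diffuse along a shortest path. The edges may adapt on this timescale, but in general no faster.

### 3.3 Proof Sketch

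We compare $p$ with a fixed distance labeling $h$, rather than with the electrical potentials of $x(t)$. Tracking the latter would bring in the spectral gap.

**Step 1: Potential and conductivity error analysis.** The natural critic energy is $\frac12\sum_vd_v(p_v-h_v)^2$. Since the capacities change, its derivative contains $-\frac12\sum_v\dot d_v(p_v^2-h_v^2)$. Diffusion controls differences of $p-h$, while this term involves $p-h$ itself. We modify the energy so that it also dissipates the size of $p-h$, and so that it grows only linearly at large potentials.

**Step 2: Interconnected system analysis.** On each edge, let $A$ denote the actor error, a clipped version of $\big||g_e|-1\big|$, and let $\zeta$ denote the normalized critic error at the endpoints. We obtain

$$\text{drift}\le-0.89\,Q+0.24\,\zeta A,\qquad Q\ge\tfrac12A^2+\tfrac1{20}\zeta^2.$$

The bound on $c$ keeps the coupling coefficient small enough for the first term to absorb the second.

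**Step 3: Sampling noise analysis.** A change between $j-1$ and $j$ tokens at a vertex has second-order cost $\mathcal O(1/(Kj))$, however small the capacity. Arrivals and departures are then matched by a telescoping harmonic sum.

**Step 4: Route analysis.** A token leaves the geodesic edges at either a moderate or a large potential. We charge both events to the dissipation from Step 2.

## 4 Conclusion and Discussion

Memoryless tokens and local edge updates suffice for the Physarum dynamics to find shortest paths. They may run concurrently, at a fixed ratio of speeds whose order is set by the diffusion time along the path.

We have not optimized the constant $10^{-6}$ or the exponents in Corollary 3.3. Our counterexample has two tied paths, so a larger rate might be admissible when the shortest path is unique. We also do not treat synchronous rounds, or unequal lengths with both rate-one clocks and a common adaptation rate. For integer lengths, subdividing the edges gives a covered process with both of the latter properties.

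## Appendix A: Notation

**Normalization.** Divide $\ell,a,d,p$ by $R$, divide $N,t$ by $R^2$, and multiply $K,c$ by $R^2$. This preserves the form of both processes and multiplies $\nu$ by $R^2$. It leaves $H$, $KT$ and $\epsilon_{T,K}$ unchanged. In Appendices A–D we therefore assume

$$R=1,\qquad c=10^{-6},\qquad L\le1,\qquad \Delta\le\ell_e\le1.$$

**Labelings.** A *labeling* is a vector $h$ with entries in $[0,L]$ such that $h_s=L$, $h_o=0$ and $|h_u-h_v|\le\ell_{uv}$ on every edge. Its slope is $g^*_{uv}=(h_u-h_v)/\ell_{uv}$. We use three labelings:

$$h_v^+=\min\{\operatorname{dist}(v,o),L\},\qquad h_v^-=(L-\operatorname{dist}(s,v))_+,\qquad h^\circ=\tfrac12(h^++h^-).$$

**The critic energy.** Set $B=200$, $M=\sqrt{4+1/c}$ and $m=M-2$. Define

$$\chi(z)=\Big(1-\frac{z^2}{B^2}\Big)\Big(1-\frac{5z^2}{B^2}\Big)\mathbf 1_{\{|z|\le B\}},$$

$$P(z,h)=z+2-(2-h)\chi(z),\qquad \Gamma(z,h)=\frac1{2c}-\int_0^zP(r,h)\,dr.$$

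Then $P(0,h)=h$. Since $\int_0^B\chi=0$, for $z\ge B$ we have

$$P(z,h)=z+2,\qquad 2c\,\Gamma(z,h)=1-c(z^2+4z).\tag{2}$$

In particular, $P(m,h)=M$ and $\Gamma(m,h)=0$ for every $h$.

For a labeling $h$ and an optimal flow $\varphi$, let $V=U+W$, where

$$U=\sum_v\max_{z\le m}\big\{N_vz+d_v\Gamma(z,h_v)\big\},\qquad W=-\frac1c\sum_ea_e\varphi_e\log x_e.$$

The sum defining $U$ includes the sink. Let $z_v$ be the maximizer at $v$, and put

$$\hat p_v=\min\{p_v,M\},\qquad \zeta_v=[z_v/B],\qquad \omega_v=2c\,\Gamma(z_v,h_v).$$

**The dissipation.** Call $e=\{u,v\}$ *active* if $\min\{p_u,p_v\}\le300$. With $\varrho(r)=\min\{r^2,|r|\}$, define

$$D_e=\varrho(|g_e|-1)+[p_u-h_u]^2+[p_v-h_v]^2+1-|g_e^*|,$$

$$D=[p_s-L]^2+\sum_{e\text{ active}}\ell_ex_eD_e.$$

## Appendix B: Preliminary Lemmas

**Lemma B.1.** At geodesic vertices, $h_v^+=h_v^-=\operatorname{dist}(v,o)$. At all other vertices, $h_v^+>h_v^-$. For $h=h^\circ$, every non-geodesic edge with a geodesic endpoint satisfies $\ell_e(1-|g_e^*|)\ge\Delta/2$.

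*Proof.* The first two claims hold because $\operatorname{dist}(s,v)+\operatorname{dist}(v,o)\ge L$, with equality exactly at geodesic vertices. Let $e=\{u,v\}$ be non-geodesic with $u$ geodesic. Checking the two cases in the definition of each of $h_v^\pm$ gives

$$\ell_e-(h_u^+-h_v^+)\ge\Delta,\qquad \ell_e-(h_v^--h_u^-)\ge\Delta.$$

The same expressions with $h^+$ and $h^-$ exchanged are nonnegative. Averaging proves the claim. ∎

**Lemma B.2.**

(a) We have $1-|\chi(z)|\ge[z/B]^2/5$ and, for $|z|\ne B$, $|\chi'(z)|\le12[z/B]/B$. For $h\in[0,1]$, the function $P(\cdot,h)$ is increasing with slopes in $[1/2,2]$.

(b) The maximizer is unique and solves $P(z_v,h_v)=\hat p_v$. Moreover, $z_o=0$, $-2\le z_v\le\hat p_v$, and $[p_v-h_v]\le2B\zeta_v$.

(c) We always have $\omega_v\le1+\zeta_v/10$ and $0\le\omega_v\le m-z_v$. If $\hat p_v\le301$, then $|\omega_v-1|\le\zeta_v/10$. If $p_v\ge202$, then $z_v=\hat p_v-2$ and $\omega_v\le1$.

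*Proof.* (a) For $r=z/B\in[-1,1]$, we have $-4/5\le\chi\le1-r^2$, and in the interior $B\chi'=r(20r^2-12)$. This gives both bounds. It follows that $|\partial_zP-1|\le24/B=0.12$.

(b) The objective is strictly concave, with derivative $d_v(p_v-P(z,h_v))$. The remaining claims follow from (a), $P(0,h)=h$ and $P(z,h)\ge z$. For the last one, note that $\hat p_v=p_v$ whenever $\zeta_v<1$.

(c) We use $1-\omega_v=2c\int_0^{z_v}P$ and distinguish three ranges.

- If $z_v\le0$, then $0\le P\le1$ on $[z_v,0]$, so $0\le\omega_v-1\le2cB\zeta_v$.
- If $0\le z_v\le B$, then $0\le1-\omega_v\le2cB(B+2)\zeta_v\le\zeta_v/10$.
- If $z_v\ge B$, equivalently $p_v\ge202$, then (2) gives $z_v=\hat p_v-2$ and $1-\omega_v=c(\hat p_v^2-4)$. This lies in $[0,1]$, and is at most $1/10$ when $\hat p_v\le301$.

Finally, $\omega_v=2c\int_{z_v}^mP$ lies between $0$ and $2cM(m-z_v)\le m-z_v$. ∎

**Lemma B.3.** At every state,

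$$V\ge\sum_vN_v+\frac1c\sum_ea_e\Big(\frac{x_e}8+\varphi_e\log_+\frac1{x_e}\Big).$$

If $N(0)=0$ and $\varphi$ is the path used to define $H$, then $V(0)\le2H/c$.

*Proof.* Take $z=1$ in each maximum. Since $\Gamma(1,h)\ge1/(4c)$ and $\sum_vd_v=2\sum_ea_ex_e$, we get $U\ge\sum_vN_v+\frac1{2c}\sum_ea_ex_e$. Now use $0\le\varphi_e\le1$ and $\log x\le3x/8$. For the second claim, $N=0$ gives $U=\sum_vd_v\omega_v/(2c)$, and $\omega_v\le2$. ∎

## Appendix C: Proof of Main Theorem

In Steps 1 and 2, a dot denotes the derivative along the vector field (1).

### C.1 Step 1: Potential and conductivity error analysis

By the envelope theorem, the term of $U$ at $v$ is continuously differentiable. Its derivatives in $N_v$ and $d_v$ are $z_v$ and $\omega_v/(2c)$. Also $\dot d_v=c\sum_{e\ni v}\ell_ex_e(|g_e|-1)$. Using $z_o=0$ and collecting terms by edges,

$$\dot U=z_s+\sum_e\ell_ex_e\Phi_e,\qquad
\Phi_e=-g_{uv}\frac{z_u-z_v}{\ell_e}+\frac{\omega_u+\omega_v}2(|g_e|-1).$$

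Along every $s$–$o$ path, $\sum_e\ell_e|g_e|\ge p_s$. Hence

$$\dot W=-\sum_e\varphi_e\ell_e(|g_e|-1)\le L-p_s.$$

Lemma B.2 gives

$$p_s-L-z_s\ge P(z_s,L)-L-z_s=(2-L)(1-\chi(z_s))\ge\zeta_s^2/5.$$

Therefore

$$\dot V\le-\zeta_s^2/5+\sum_e\ell_ex_e\Phi_e.\tag{3}$$

### C.2 Step 2: Interconnected system analysis

**Lemma C.1.** For every labeling and every optimal flow, $\dot V\le-\gamma D$ at all states with $x>0$ and $N\ge0$.

*Proof.* By (3) and Lemma B.2(b), it suffices to show that $\Phi_e\le-\gamma D_e$ on active edges and $\Phi_e\le0$ on the others.

Orient $e$ so that $p_u\ge p_v$, and let a bar denote the average over the two endpoints. Set

$$y=g_{uv},\quad \hat y=\frac{\hat p_u-\hat p_v}{\ell_e}\in[0,y],\quad k=\frac{z_u-z_v}{\ell_e},\quad \hat\Phi=-\hat yk+\bar\omega(\hat y-1).$$

Then $\Phi_e=\hat\Phi-(y-\hat y)(k-\bar\omega)$.

*Clipping.* If $y>\hat y$, then $z_u=m$ and $\omega_u=0$. Lemma B.2(c) gives $0\le\bar\omega\le(m-z_v)/2\le k/2$. If $e$ is also active, then $k\ge m-300\ge2$. Thus

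$$\Phi_e\le\hat\Phi\ \text{ on all edges},\qquad \Phi_e\le\hat\Phi-(y-\hat y)\ \text{ on active edges}.\tag{4}$$

*Inactive edges.* Both potentials exceed $202$, so $k=\hat y$ and $0\le\bar\omega\le1$. Hence $\hat\Phi=-\hat y^2+\bar\omega(\hat y-1)\le0$.

*Active edges.* Let $\zeta=\max\{\zeta_u,\zeta_v\}$ and $\bar\chi=(\chi(z_u)+\chi(z_v))/2$. Subtracting the identities $\hat p=P(z,h)$ at the two endpoints gives

$$\hat y=(1-\theta)k+\bar\chi\,g^*_{uv},\qquad \theta=(2-\bar h)\frac{\chi(z_u)-\chi(z_v)}{z_u-z_v},$$

where $\theta=0$ if $z_u=z_v$. By Lemma B.2(a), $|\theta|\le0.12\,\zeta$.

Put $\sigma=1-\bar\chi g^*_{uv}$ and $Q=(\hat y-1)^2+\sigma\hat y$. Then $k=(\hat y-1+\sigma)/(1-\theta)$ and $\hat y(\hat y-1+\sigma)=Q+(\hat y-1)$. Consequently,

$$\hat\Phi=-\frac Q{1-\theta}+\Big(\bar\omega-1-\frac\theta{1-\theta}\Big)(\hat y-1).$$

If $\hat y\ge1$, we use $\bar\omega-1\le\zeta/10$. If $\hat y<1$, both clipped potentials are at most $301$, so $|\bar\omega-1|\le\zeta/10$. Since $|\theta/(1-\theta)|\le0.14\,\zeta$, both cases give

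$$\hat\Phi\le-0.89\,Q+0.24\,\zeta\,|\hat y-1|.\tag{5}$$

Next let $\sigma_0=1-|\bar\chi||g_e^*|\in[0,1]$. Then $\sigma\ge\sigma_0\ge\max\{\zeta^2/10,\,1-|g_e^*|\}$ by Lemma B.2(a). Hence

$$Q\ge(\hat y-1)^2+\sigma_0(\hat y-1)+\sigma_0\ge\frac{(\hat y-1)^2+\sigma_0}2\ge\frac{\zeta|\hat y-1|}{\sqrt{10}}.\tag{6}$$

As $0.89-0.24\sqrt{10}>1/8$, inequalities (4)–(6) yield

$$\Phi_e\le-\frac{(\hat y-1)^2+\sigma_0}{16}-(y-\hat y).$$

The function $\varrho$ is 2-Lipschitz, so $\varrho(y-1)\le(\hat y-1)^2+2(y-\hat y)$. The other terms of $D_e$ are at most $C\sigma_0$ by Lemma B.2(b). This proves the lemma. ∎

### C.3 Step 3: Sampling noise analysis

Consider Algorithm 1. Take $h=h^\circ$ and the path $\varphi$ used to define $H$.

When $Z_v$ changes by $\pm1$, write the change in its term of $U$ as $\pm z_v/K$ plus a remainder, with $z_v$ evaluated before the jump. Tokens cross from $u$ to $v$ at total rate $Kx_ep_u/\ell_e$. The compensator of the linear terms and the continuous motion of $x$ therefore add up to the derivative of $V$ along (1).

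The linear terms are bounded, and the total jump rate is at most $K+\nu\sum_vZ_v$. Their compensated sum is thus a martingale $\mathcal M$. Lemma C.1 gives

$$V(T)+\gamma\int_0^TD\,dt\le V(0)+\mathcal M_T+\mathcal R_T,\tag{7}$$

where $\mathcal R_T$ is the sum of the remainders.

Suppose $Z_v$ changes between $j-1$ and $j$. The two potentials have ratio $(j-1)/j$, so their clipped values differ by at most $M/j$. By Lemma B.2, the two values of $z_v$ differ by at most $2M/j$. Since $U$ is convex in $N_v$, the remainder is at most $2M/(Kj)$.

Give such a change the weight $1/j$. Departures from $v$ occur at rate at most $\nu Z_v$, so their expected total weight is at most $\nu T$. Since $Z_v(0)=0$, the total weight of arrivals exceeds that of departures by exactly

$$\sum_{j=1}^{Z_v(T)}\frac1j\le2\sqrt{Z_v(T)}\le\frac{Z_v(T)}{4M}+4M.$$

It follows that

$$\mathbb E\mathcal R_T\le\frac12\,\mathbb E\sum_vN_v(T)+\frac{4Mn\nu T+8M^2n}K.$$

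Substituting into (7) and applying Lemma B.3, we obtain

$$\mathbb E\sum_vN_v(T)+\mathbb E\int_0^TD\,dt\le C\Big(H+\frac{n(\nu T+1)}K\Big)=CT\epsilon_{T,K}.\tag{8}$$

Since $D\ge[p_s-L]^2$, this proves the first bound of Theorem 3.2.

### C.4 Step 4: Route analysis

A token counted by $F_T$ is either still in the network or has crossed a non-geodesic edge. By (8), the expected number still in the network is at most $CKT\epsilon_{T,K}$. For the others, consider the first non-geodesic crossing. It starts at a geodesic vertex $u$.

**Case 1: $p_u\le5$ just before the crossing.** The edge is active, and $\ell_eD_e\ge\Delta/2$ by Lemma B.1. Such crossings of $e$ from $u$ occur at rate at most

$$5Kx_e/\ell_e\le10K\ell_ex_eD_e/\Delta^2.$$

Their total rate is at most $20KD/\Delta^2$.

**Case 2: $p_u>5$ just before the crossing.** Give a token at $v$ the *level* $\min\{(p_v-4)_+,1\}$, and give it level zero before release. A token in this case has risen from level zero to level one. It suffices to bound the upward variation of the levels, summed over all tokens.

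If an active edge has an endpoint with potential above $2$, then $D_e\ge1+\varrho(|g_e|-1)$, and so

$$1+|g_e|\le3D_e.\tag{9}$$

Between jumps, $\dot p_v\le cp_v\sum_{e\ni v}\ell_ex_e/d_v$. Levels at $v$ can rise only when $4\le p_v\le5$, and then at total rate at most $25cK\sum_{e\ni v}\ell_ex_e$. Each of these edges is active and has $D_e\ge1$. The total rate over all vertices is thus at most $KD$.

A departure cannot raise the levels of the tokens left behind. Consider an arrival at $v\ne o$, with all quantities evaluated just before it. The arriving token gains at most one. The tokens already at $v$ gain nothing if $p_v\ge5$. Otherwise they gain at most $Z_v/(Kd_v)=p_v<5$ in total. Each arrival therefore contributes at most six.

An arrival contributes nothing if $Z_v\ge1$ and $p_v\le2$, since the new potential is at most $2p_v\le4$. It also contributes nothing if it is a move between two vertices of potential at least $5$. Three kinds of arrival remain.

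1. *Arrivals at an empty vertex.* At each vertex, their number is at most one more than the number of departures made when $Z_v=1$. Their expected total is at most $n(1+\nu T)$.
2. *Releases when $p_s>2$.* These occur at rate at most $K[p_s-L]^2\le KD$.
3. *Moves from $w$ to $v$ with $p_v>2$ and $\min\{p_w,p_v\}<5$.* Here $p_w\le5+\ell_e|g_e|$. By (9), the rate $Kx_ep_w/\ell_e$ is at most $15K\ell_ex_eD_e/\Delta^2$.

Adding all contributions gives

$$\mathbb EF_T\le K\,\mathbb E\sum_vN_v(T)+\frac{CK}{\Delta^2}\,\mathbb E\int_0^TD\,dt+6n(1+\nu T).$$

By (8), the right side is at most $CKT\epsilon_{T,K}/\Delta^2$. Undoing the normalization completes the proof of Theorem 3.2. ∎

## Appendix D: Mean-Field Analysis

**Proof of Theorem 3.4(a).** By Lemmas B.3 and C.1, for every labeling and optimal flow, $V$ decreases to a finite limit and $\int_0^\infty D\,dt<\infty$.

Take $h=h^\circ$, and let $\varphi$ be the average of all shortest paths. Lemma B.3 shows that $N$ and $x$ are bounded, and that $x_e$ is bounded away from zero on geodesic edges. Thus $q$, $\dot N$ and $\dot x$ are bounded, and $p_v$ is Lipschitz in time at each geodesic vertex.

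Suppose $p_v\to h_v$ at one endpoint of a geodesic edge $\{u,v\}$. The edge is eventually active, so $[p_u-h_u]^2$ is integrable. Being uniformly continuous, it tends to zero. Induction from the sink gives $p_v\to h_v$ at all geodesic vertices.

A non-geodesic edge with a geodesic endpoint is therefore eventually active. It has $D_e\ge\varrho(|g_e|-1)+\Delta/2$ by Lemma B.1. Hence

$$\int_0^\infty(x_e+|q_e|)\,dt<\infty,\qquad x_e\to0.\tag{10}$$

Orient the geodesic edges toward the sink. On them $g_e\to1$, so $q_e-x_e\to0$ and $\dot x_e\to0$. At a geodesic vertex, $N_v-h_vd_v\to0$, and therefore $N_v(t+1)-N_v(t)\to0$.

Integrating (1) over $[t,t+1]$ and using (10) shows that every limit point of $x$ on the geodesic edges is a unit flow. It is positive on those edges. It is optimal because the oriented geodesic graph is acyclic and all its $s$–$o$ paths have length $L$.

Let $\varphi$ and $\varphi'$ be two such limit points. The two corresponding functions $V$ converge. Hence so does their difference, which is a constant multiple of $\sum_ea_e(\varphi_e-\varphi_e')\log x_e(t)$. Evaluating its limit along the two subsequences gives

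$$\sum_{e\text{ geodesic}}a_e(\varphi_e-\varphi_e')(\log\varphi_e-\log\varphi_e')=0.$$

Every term is nonnegative, so $\varphi=\varphi'$. ∎

**Proof of Theorem 3.4(b).** Let $S(t)$ be the sum of $N_v$ over non-geodesic vertices. By (10), $\dot S$ is integrable, so $S$ has a limit.

Since $x$ is bounded above,

$$\int_0^T\ell_e(|g_e|-1)\,dt=\frac{a_e}c\log\frac{x_e(T)}{x_e(0)}$$

is bounded above uniformly in $T$. Also, $\max_vp_v$ is at most the sum of $\ell_e|g_e|$ over the spanning tree. Hence $\int_0^T\max_vp_v\,dt-T$ is bounded above. The set $J$ of times at which $\max_vp_v\le300$ therefore has infinite measure.

At these times all edges are active. For a non-geodesic vertex $v$, Lemma B.1 gives

$$[p_v-h_v^+]^2+[p_v-h_v^-]^2\ge(h_v^+-h_v^-)^2/4>0.$$

The dissipations for $h^+$ and $h^-$ are both integrable, so $\int_Jx_e\,dt<\infty$ for every $e\ni v$. Since $N_v\le300\,d_v$ on $J$, we get $\int_JS\,dt<\infty$. The limit of $S$ must be zero.

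If neither endpoint of $e$ is geodesic, then $|q_e|\le\nu S\to0$, and (1) gives $x_e\to0$. ∎

## Appendix E: Proof of Sharpness

We return to the original units, with $a_e=\ell_e=1$. On each arm of the cycle, number the vertices $0,\dots,L$ from the sink, and let edge $j$ join $j$ to $j-1$. For $0<\alpha<1$, system (1) has an equilibrium $E_\alpha$ with $p_j=j$ and conductivities $\alpha$ and $1-\alpha$ on the two arms. The vector field is smooth near $E_\alpha$.

**Lemma E.1.** The function $I(\mu)=\int_0^1e^{\mu y^2}dy$ has a zero with positive real part.

*Proof.* It is entire of exponential type, with $I(0)=1$. If it had no zeros, Hadamard's factorization theorem would give $I(\mu)=e^{b\mu}$. This contradicts $I'(0)=1/3$ and $I''(0)=1/5$.

To locate the zeros, we use a classical argument for monotone kernels [16]. Integration by parts gives

$$2\mu I(\mu)=e^\mu-1+\int_0^1\frac{e^{\mu y^2}-1}{y^2}\,dy.$$

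The right side has strictly negative real part if $\operatorname{Re}\mu\le0$ and $\mu\ne0$. ∎

**Lemma E.2.** There are $L_0,\kappa_1$ such that, for $L\ge L_0$ and $c\ge\kappa_1L^{-2}$, the Jacobian at every $E_\alpha$ has an eigenvalue with positive real part.

*Proof.* Perturb $(x_j,p_j)$ by $(\xi_j,u_j/\alpha)$ on the first arm and by $(-\xi_j,-u_j/(1-\alpha))$ on the second, with $u_0=u_L=0$. Put $w_j=u_j-u_{j-1}$.

On the first arm, the first-order change in the current on edge $j$ is $\xi_j+w_j$. At an interior vertex, the change in $N_j$ is $2u_j+j(\xi_j+\xi_{j+1})$. The changes on the second arm are opposite. Thus $N_s$ and $\dot N_s$ are unchanged to first order. The perturbation is an eigenvector with eigenvalue $\lambda$ if it is nonzero and

$$\lambda\xi_j=cw_j\qquad(1\le j\le L),$$

$$\lambda\big(2u_j+j(\xi_j+\xi_{j+1})\big)=\xi_{j+1}+w_{j+1}-\xi_j-w_j\qquad(1\le j<L).$$

Write $\lambda=\mu/L^2$ and $\eta=1/(cL^2)$. For $\operatorname{Re}\mu>0$, eliminating $\xi$ gives

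$$w_{j+1}-w_j=\frac{\mu}{L^2(1+\eta\mu)}\Big(j(w_j+w_{j+1})+2\eta\mu\,u_j\Big).\tag{11}$$

Fix a closed disk in the open right half-plane, centered at a zero of $I$, with no zero on its boundary. Solve (11) from $u_0=0$ and $w_1=1$. For large $L$ and small $\eta$, the solution is holomorphic in $\mu$ near this disk, and the following estimates hold uniformly on it.

Since $|u_j|\le L\max_{i\le j}|w_i|$, this maximum grows by a factor $1+\mathcal O(1/L)$ per step and stays bounded. Then (11) gives

$$w_{j+1}=e^{2\mu j/L^2}w_j+\mathcal O(\eta/L+L^{-2}).$$

Iterating, $w_j=e^{\mu j^2/L^2}+\mathcal O(\eta+1/L)$. Summing over $j$,

$$u_L/L=I(\mu)+\mathcal O(\eta+1/L).$$

By Rouché's theorem, $u_L$ vanishes somewhere in the disk once $L$ is large and $\eta$ is small. This gives the required eigenvector for every $\alpha$. ∎

**Lemma E.3.** If $x(t)$ converges to an optimal flow, then $(N(t),x(t))$ converges to $E_\alpha$ for some $0<\alpha<1$.

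*Proof.* Let the limiting conductivities be $\alpha$ and $1-\alpha$, where we may assume $\alpha>0$. The edge equation gives, uniformly for $0\le\tau\le1$ as $t\to\infty$,

$$\int_t^{t+\tau}|q_e|=\tau\,x_e(\infty)+o(1).$$

Hence $|N_v(t+\tau)-N_v(t)|\le2\tau+o(1)$.

On the first arm we also have $\int_t^{t+\tau}|g_e|=\tau+o(1)$, so $\int_t^{t+1}p_v$ is bounded there. The capacities on this arm have positive limits, so its masses $N_v$ are bounded. Its slopes consequently vary by $\mathcal O(\tau)+o(1)$ over intervals of length $\tau$. Letting $t\to\infty$ and then $\tau\to0$ shows that $|g_e|\to1$ on this arm.

By continuity, each of these slopes has an eventual sign. Consecutive signs agree, because the mass between them is bounded. The slope into the sink is nonnegative. Therefore $p_j\to j$ on the first arm.

For all large $t$, the sum of $|g_e|$ over the first arm equals $p_s$, while the sum over the second is at least $p_s$. The ratio

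$$\prod_{\text{second arm}}x_e\Big/\prod_{\text{first arm}}x_e$$

is then nondecreasing, so $\alpha<1$. The preceding argument now applies to the second arm as well. ∎

**Proof of Theorem 3.5.** We use the center-stable manifold theorem [17, Theorem III.7] as in [18]. Suppose a vector field is smooth near an equilibrium, and its Jacobian there has an eigenvalue with positive real part. The theorem provides a neighborhood such that all points whose forward orbits remain in it lie in a submanifold of positive codimension.

By Lemma E.2, every $E_\alpha$ has such a neighborhood, and countably many of them cover all these equilibria. By Lemma E.3, any orbit along which $x(t)$ converges to an optimal flow meets one of the corresponding submanifolds at an integer time.

The vector field is locally Lipschitz, so its time maps are locally bi-Lipschitz. Preimages of null sets under these maps are null. The initial states in question therefore lie in a countable union of null sets. ∎
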